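# The Exact Price of Reliability in Online Learning Based Risk-Averse Stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much conservatism online learning can remove from the control of a constrained linear system whose additive disturbance has an unknown distribution on a known set. A controller fails at time $t$ if it violates the true Conditional Value-at-Risk (CVaR) constraints. Given a distribution-free bound $\delta_t$ on the failure probability, we find the least long-run cost over all causal controllers. One recursively feasible Model Predictive Control (MPC) scheme attains it for every distribution. The answer is a staircase: if $\delta_t=t^{-b}$ with $k<b<k+1$, it is necessary and sufficient to withstand $k$ disturbances outside the observed support. Robustness to the whole prior set is required in general only when $\delta_t$ decays faster than every power, and exponential decay also requires a relative entropy ambiguity set. Withstanding one unseen disturbance suffices to satisfy the constraints at all times with any prescribed confidence, and is optimal as that confidence tends to one. For time-varying distributions, the same staircase appears with its steps at half-integer powers of the drift rate. An example is solved in closed form.

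## 1. Introduction

Stochastic MPC improves on robust MPC by accepting a controlled risk of constraint violation. To remain recursively feasible, the classical designs treat only the most recent disturbance probabilistically and propagate all earlier ones through a worst-case tube (Kouvaritakis et al., 2010; Korda et al., 2011). In practice the disturbance distribution is unknown, and the set used to build the tube is a loose prior bound.

Two groups of learning based methods address this situation. The first learns the constraint tightening and keeps the prior tube. Ning and You (2020) update a mixture ambiguity set for CVaR constraints online and preserve recursive feasibility under time-varying distributions, but do not bound the probability that the true constraints fail. Stamouli et al. (2022) guarantee unknown chance constraints at all times with high confidence. The second group learns the disturbance set itself (Bujarbaruah et al., 2019; Gao et al., 2024, 2025). These methods are less conservative, but one disturbance outside the learned set can void their guarantee. More recently, distribution-free certificates have been given for calibrated tubes (Calafiore, 2026), and square-root regret has been obtained for chance-constrained control with unknown dynamics (Hutchinson et al., 2026). None of these results determines how much robustness a given level of reliability requires.

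For static decisions, an optimality theory of this kind exists. Van Parys et al. (2021) prove that relative entropy ambiguity sets are optimal when disappointments must be exponentially rare. Bennouna and Van Parys (2021) identify subexponential, exponential and superexponential regimes. Their guarantee is imposed separately for each distribution of full support on a finite set, and in the subexponential regime its price tends to zero.

Three difficulties arise in control. First, a decision that is safe now can make a later violation unavoidable, possibly through several disturbances of a kind never observed. Second, a lower bound must cover nonlinear and randomized controllers with arbitrary memory. Third, a matching controller must compete with optimal nonlinear feedback while staying feasible even when its data are misleading.

This paper resolves these difficulties. Under a distribution-free guarantee, the subexponential regime splits into infinitely many regimes, whose prices need not vanish. The reason is that after $t$ samples, unseen disturbances can still have probability of order $1/t$. A cluster of $k$ of them therefore has probability of order $t^{-k}$. The main contributions are:

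- The exact optimal cost, for every distribution, under non-integer polynomial, superpolynomial and exponential failure requirements (Theorem 1);
- A recursively feasible MPC scheme that attains this cost without knowing the distribution;
- A proof that protection against one unseen disturbance is what an all-time guarantee requires (Theorem 2);
- The corresponding trade-off for drifting distributions, whose supports may also change (Theorem 3).

Several ingredients are borrowed. Budgets on the number of large deviations are due to Bertsimas and Sim (2004), and nested safe sets for intermittent disturbances appear in Dallal et al. (2016). A scenario tree is combined with a tube as in Subramanian et al. (2021). Mixing with a strictly feasible baseline is a standard device in safe learning, and the missing mass goes back to Good (1953). The exponential case is a closed-loop counterpart of Van Parys et al. (2021). To our knowledge, the optimality of a budget among all learning controllers, and its exact relation to the failure exponent, are new.

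Section 2 states the problem. Section 3 describes the controller, Section 4 gives the main theorems, and Section 5 solves an example. Proofs are in the appendices.

*Notation:* $\oplus$ and $\ominus$ are the Minkowski sum and Pontryagin difference, and $[\cdot]_i$ is the $i$-th row or entry. Vector inequalities, and sums of a vector and a scalar, are entrywise. We write $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$, and $D(P\|Q)$ is the relative entropy. Under $\Pr_P$ and $\mathbb E_P$, the disturbances are i.i.d. with law $P$. Each polytope has a fixed description by inequalities, and a constraint holds *with slack* $\theta$ if each inequality holds with $\theta$ to spare. Constants $C$ depend only on the plant, constraints, stage cost and fallback of Section 2.

## 2. Problem setup and preliminaries

Consider the system

$$x_{t+1}=z_t+w_t,\qquad z_t=Ax_t+Bu_t, \tag{1}$$

with known matrices and measured state $x_t\in\mathbb R^n$.

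**Assumption 1.** The disturbances are independent and lie in a known compact polytope $\mathbb W$. Except in Theorem 3, they have a common unknown law.

A controller chooses $u_t$ as a measurable function of $w_0,\dots,w_{t-1}$ and an independent random seed. It is *admissible* if $u_t\in\mathbb U$ and $x_t\in\mathbb X$ for every $t$, every seed and every disturbance sequence in $\mathbb W$. Here $\mathbb U$ and $\mathbb X$ are compact polytopes of hard limits. Admissibility thus requires $z_t\in\mathbb Y:=\mathbb X\ominus\mathbb W$.

**Definition 1** (*CVaR*; Rockafellar & Uryasev, 2000). For $\varepsilon\in(0,1)$,

$$\mathrm{CVaR}_\varepsilon(Y)=\inf_{\beta\in\mathbb R}\{\beta+\varepsilon^{-1}\mathbb E(Y-\beta)^+\}.$$

As in Ning and You (2020), the risk constraints are $\mathrm{CVaR}_{\varepsilon_i}([H]_ix_{t+1}-[h]_i)\le0$ for $i=1,\dots,n_c$, conditionally on the past. Under the law $P$, they read

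$$Hz_t\le h-\eta(P),\qquad [\eta(P)]_i=\mathrm{CVaR}_{\varepsilon_i}([H]_iw),\quad w\sim P. \tag{2}$$

We have $\eta(P)\le\bar\eta$, where $[\bar\eta]_i=\max_{w\in\mathbb W}[H]_iw$. Definition 1 also gives

$$\|\eta(P)-\eta(Q)\|_\infty\le C\|P-Q\|_{TV}. \tag{3}$$

Let $\ell\ge0$ be a convex quadratic stage cost, such as a tracking cost for a setpoint near the constraints.

**Definition 2** (*Failure probability and cost*). A *failure* is a violation of (2) for the true law. For a controller $\pi$,

$$\rho_t(\pi)=\sup_Q{\Pr}_Q\{Hz_t\not\le h-\eta(Q)\},\qquad \mathcal C_T(\pi,P)=\frac1T\sum_{t<T}\mathbb E_P\,\ell(x_t,u_t),$$

where $Q$ ranges over all laws on $\mathbb W$.

The next assumption is a strict form of the usual terminal set condition.

**Assumption 2** (*Fallback*). There are a gain $K$ with $\Phi=A+BK$ Schur, a polytope $\mathbb X_f\subseteq\mathbb X$ containing $x_0$, and $\sigma>0$ such that

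$$Kx\in\mathbb U,\quad \Phi x\in\mathbb Y,\quad \Phi x+w\in\mathbb X_f,\quad H\Phi x\le h-\bar\eta$$

hold with slack $\sigma$ for all $x\in\mathbb X_f$ and $w\in\mathbb W$.

Both assumptions hold throughout. The fallback may perform poorly for $\ell$.

Write $\operatorname{pre}(Z)=\{x: Ax+Bu\in Z\text{ for some }u\in\mathbb U\}$. Since $\mathbb U$ is compact, $\operatorname{pre}$ maps compact sets to closed sets and commutes with their decreasing intersections. Let $\mathbb Z_{-1}$ be the largest $Z\subseteq\mathbb Y$ with $Z\oplus\mathbb W\subseteq\operatorname{pre}(Z)$. It is compact. The values of $z_t$ reachable by an admissible controller form such a set $Z$, so they all lie in $\mathbb Z_{-1}$.

**Definition 3** (*Budgeted invariant sets*). Fix a law $P$ with support $\mathbb S$, and a vector $\eta\le\bar\eta$. Let $\mathbb C=\{z\in\mathbb Z_{-1}:Hz\le h-\eta\}$ and $\mathbb Z_{-1}^L=\mathbb Z_{-1}$. For $k\in\{0,1,\dots,\infty\}$, with $\infty-1=\infty$, set $\mathbb Z_k^0=\mathbb C$ and

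$$\mathbb Z_k^{L+1}=\{z\in\mathbb C:\ z+\mathbb S\subseteq\operatorname{pre}(\mathbb Z_k^L),\ \ z+\mathbb W\subseteq\operatorname{pre}(\mathbb Z_{k-1}^L)\},\qquad \mathbb Z_k=\bigcap_L\mathbb Z_k^L. \tag{4}$$

By induction, these sets are compact, decrease in $k$ and $L$, and contain $\Phi\mathbb X_f$. Passing to the limit gives

$$\mathbb Z_k\oplus\mathbb S\subseteq\operatorname{pre}(\mathbb Z_k),\qquad \mathbb Z_k\oplus\mathbb W\subseteq\operatorname{pre}(\mathbb Z_{k-1}). \tag{5}$$

From $\mathbb Z_k$, the tightened constraints can therefore be maintained through $k$ disturbances outside $\mathbb S$. The set $\mathbb Z_\infty$ is the largest $Z\subseteq\mathbb C$ with $Z\oplus\mathbb W\subseteq\operatorname{pre}(Z)$. It corresponds to the strong feasibility of Korda et al. (2011).

**Definition 4** (*Budgeted cost*). On $\mathbb X$, let $G_0=0$ and

$$G_{N+1}(x)=\min_{u\in\mathbb U,\ Ax+Bu\in\mathbb Z_k}\Big\{\ell(x,u)+\int G_N(Ax+Bu+w)\,P(dw)\Big\}, \tag{6}$$

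with $\min\emptyset=\infty$. Put $V_N=\min_{\mathbb X}G_N$ and

$$J_k(P,\eta)=\lim_N V_N/N=\sup_NV_N/N,\qquad J_k(P)=J_k(P,\eta(P)). \tag{7}$$

The minima are attained, because Fatou's lemma and compactness of $\mathbb U$ make each $G_N$ lower semicontinuous. Induction gives $G_{N+N'}\ge G_N+V_{N'}$, so $V_N$ is superadditive and (7) follows from Fekete's lemma. The fallback shows that $J_k\le\max_{\mathbb X\times\mathbb U}\ell$.

Thus $J_0(P)\le J_1(P)\le\dots\le J_\infty(P)$. The first is the benchmark for a controller that knows $P$. The last is the benchmark for one that knows $P$ but stays feasible for every sequence in $\mathbb W$.

## 3. Online learning based MPC with a budget of surprises

### 3.1. Online learning of the disturbance distribution

Choose a norm $|\cdot|$ and $\varphi\in(0,1)$ with $|\Phi x|\le\varphi|x|$. Choose $c_0>0$ with two properties. First, $|[H]_id|\le c_0|d|$ for all $i$ and $d$. Second, replacing $(x,u,z)$ by $(x+d,u+Kd,z+\Phi d)$ changes each inequality in $x\in\mathbb X_f$, $u\in\mathbb U$, $z\in\mathbb Y$ and $Hz\le h$ by at most $c_0|d|$. Fix $\lambda\in(\varphi,1)$ so close to one that

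$$(1/\lambda-1)\operatorname{diam}\mathbb X\le d_1:=\frac{\sigma(1-\varphi/\lambda)}{8c_0}. \tag{8}$$

For a horizon $N$, set $\theta=\sigma/(8N)$. Partition $\mathbb W$ into $M\le CN^n$ nonempty Borel cells of diameter at most $d_1/N$, and choose a point $\xi_j$ in cell $j$. A probability vector $p$ is identified with the law that puts mass $p_j$ at $\xi_j$. If $p$ lists the cell probabilities of $P$, monotonicity and translation equivariance of CVaR give

$$\|\eta(p)-\eta(P)\|_\infty\le\theta. \tag{9}$$

The learner computes the cell frequencies $\hat p$ of the last $m$ disturbances. Cell $j$ is *unseen* if $\hat p_j=0$. A subsequent disturbance in an unseen cell is a *surprise*.

### 3.2. Constraint tightening and the optimal control problem

The tightening is $\hat\eta=\eta(\hat p)$, unless exponential reliability is required. In that case it is $\hat\eta=\psi(\hat p,r_N)$, where

$$[\psi(p,r)]_i=\max\{[\eta(q)]_i:D(p\|q)\le r\}, \tag{10}$$

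$q$ ranges over probability vectors, and $r_N$ is chosen in Appendix C. In both cases $\hat\eta\le\bar\eta$.

A *plan* assigns an input $v(\alpha)$ to each word $\alpha$ of fewer than $N$ cell indices. Its predictions at time $t$ are

$$\bar x(\emptyset)=x_t,\qquad \bar z(\alpha)=A\bar x(\alpha)+Bv(\alpha),\qquad \bar x(\alpha j)=\bar z(\alpha)+\xi_j .$$

Let $\hat p(\alpha)$ be the product of the frequencies of the letters of $\alpha$. The controller solves the convex quadratic program

$$\begin{aligned}\min_v\ &\sum_{|\alpha|<N}\hat p(\alpha)\,\ell(\bar x(\alpha),v(\alpha))\\ \text{s.t. }\ &v(\alpha)\in\mathbb U,\ \ \bar z(\alpha)\in\mathbb Y&&\text{for }|\alpha|<N,\\ &H\bar z(\alpha)\le h-\hat\eta&&\text{for }|\alpha|<N\text{ with at most }k\text{ unseen letters},\\ &\bar x(\alpha)\in\mathbb X_f&&\text{for }|\alpha|=N,\end{aligned} \tag{11}$$

with every constraint imposed with slack $4\theta$. Letters are counted with multiplicity.

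### 3.3. The algorithm and its recursive feasibility

After an initial period under $u=Kx$, the controller operates in blocks.

| **Algorithm.** One block starting at time $t$, with budget $k$ |
|---|
| 1. Select $N$ and $m$, and compute $\hat p$ and $\hat\eta$. |
| 2. Find the minimum-norm solution $v$ of (11). |
| 3. For $l=0,\dots,N-1$, let $\alpha$ list the cells of $w_t,\dots,w_{t+l-1}$, and apply $u_{t+l}=v(\alpha)+K(x_{t+l}-\bar x(\alpha))$. |
| 4. Start the next block at time $t+N$. |

**Proposition 1** (*Recursive feasibility*). If $x_t\in\mathbb X_f$, then (11) is feasible for any data. For every disturbance sequence in $\mathbb W$, the hard limits hold during the block and $x_{t+N}\in\mathbb X_f$. Moreover, $Hz_s\le h-\hat\eta-3\theta$ whenever at most $k$ surprises precede time $s$ in the block.

The proof is in Appendix A. In particular, no learning update is ever rejected.

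The size of (11) is exponential in $N$, because it must approximate optimal nonlinear feedback. The budget itself can be added to an ordinary tube MPC without enlarging it. With $u_{t+l}=Kx_{t+l}+c_l$, write $z_{t+l}=\check z_l+\sum_{j=1}^l\Phi^jw_{t+l-j}$, where $\check z_l$ is affine in $(x_t,c)$. Put $\hat d_{ij}=\max_{s<t}[H]_i\Phi^jw_s$ and $\bar d_{ij}=\max_{w\in\mathbb W}[H]_i\Phi^jw$. For $l<N$, impose

$$[H]_i\check z_l\le[h-\hat\eta]_i-\sum_{j=1}^l\hat d_{ij}-\max_{I\subseteq\{1,\dots,l\},\,|I|\le k}\ \sum_{j\in I}(\bar d_{ij}-\hat d_{ij}). \tag{12}$$

**Proposition 2.** For finite $k$, any law, and any $c$ chosen at time $t\ge1$ to satisfy (12), each event $Hz_{t+l}\not\le h-\hat\eta$ with $l<N$ has probability at most $n_c(N/t)^{k+1}$.

This bound, proved in Appendix A, does not depend on the state dimension. Cost optimality is claimed only for (11).

## 4. The theoretical limits of learning based risk-averse control

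For $r>0$, define $[\eta^r(P)]_i=\sup\{[\eta(Q)]_i:D(P\|Q)\le r\}$, the supremum being over laws on $\mathbb W$.

**Theorem 1** (*Exact price of reliability*). Let $\delta_t>0$ satisfy one of the following conditions as $t\to\infty$.

| | Required failure probability | $J^*(P)$ |
|---|---|---|
| (i) | $t^k\delta_t\to0$ and $t^{k+1}\delta_t\to\infty$, for an integer $k\ge0$ | $J_k(P)$ |
| (ii) | $t^k\delta_t\to0$ for every $k$, and $t^{-1}\log\delta_t\to0$ | $J_\infty(P)$ |
| (iii) | $t^{-1}\log\delta_t\to-r$, with $0<r<\infty$ | $J_\infty(P,\eta^r(P))$ |

(a) Every admissible controller with $\rho_t\le\delta_t$ for all $t$ satisfies $\liminf_T\mathcal C_T(\pi,P)\ge J^*(P)$ for every law $P$.

(b) With parameters that do not depend on $P$, the algorithm of Section 3 is admissible, has $\rho_t\le\delta_t$ for all $t$, and satisfies $\lim_T\mathcal C_T(\pi,P)=J^*(P)$ for every law $P$.

The proof is in Appendices B and C. The lower bound holds at each $P$, even for a controller designed with that $P$ in mind. Raising the exponent in $\delta_t=t^{-b}$ costs nothing in the long run until $b$ reaches an integer.

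**Remark 1.** At an integer rate $\delta_t=ct^{-k}$ with $k\ge1$, the proofs give the lower bound $J_{k-1}(P)$ and the upper bound $J_k(P)$. We do not determine the dependence on $c$.

**Remark 2.** If $e^{-r}\le1-\max_i\varepsilon_i$, then $\eta^r(P)=\bar\eta$, as one sees by mixing $P$ with mass $\varepsilon_i$ at a maximizer of $[H]_iw$. Beyond this finite rate, the optimal cost is that of worst-case tightening.

**Remark 3.** Pathwise constraints $F_xx_t+F_uu_t\le h$ that must hold with high probability are a special case. Append the undisturbed state $y_{t+1}=F_xx_t+F_uu_t$ and impose (2) on $y$. The theorems thus also apply to robust MPC with a learned disturbance set.

Call a controller *$\delta$-safe* if, under every law, the probability that it ever fails is at most $\delta$.

**Theorem 2** (*One surprise for an all-time guarantee*). For every $\delta\in(0,1)$, there is an admissible $\delta$-safe controller with $\lim_T\mathcal C_T=J_1(P)$ for every $P$. Conversely, for every $P$ and $\gamma>0$, there is $\delta>0$ such that every admissible $\delta$-safe controller has $\liminf_T\mathcal C_T\ge J_1(P)-\gamma$.

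The proof is in Appendix D.

**Remark 4.** A scheme that guarantees a tightening of at least $\eta(P)$ along a full tube for $\mathbb W$ keeps $z_t\in\mathbb Z_\infty$. By Lemma 1 in Appendix B, it pays at least $J_\infty(P)$, whatever ambiguity set it learns. Theorem 2 obtains the all-time guarantee at cost $J_1(P)$.

Finally, let $w_t$ have law $Q_t$, where $\|Q_{t+1}-Q_t\|_{TV}\le\Delta$ and $\Delta$ is known. Let $\rho^\Delta(\pi)$ be the supremum, over such sequences and all $t$, of the probability that $Hz_t\not\le h-\eta(Q_t)$.

**Theorem 3** (*Time-varying distributions*). Let $k\ge0$ be an integer. Suppose $\delta(\Delta)>0$ satisfies $\delta(\Delta)/\Delta^{k/2}\to0$ and $\delta(\Delta)/\Delta^{(k+1)/2}\to\infty$ as $\Delta\downarrow0$.

(a) Any admissible controllers $\pi^\Delta$ with $\rho^\Delta(\pi^\Delta)\le\delta(\Delta)$ satisfy, at every constant law $P$,

$$\liminf_{\Delta\downarrow0}\ \liminf_T\ \mathcal C_T(\pi^\Delta,P)\ge J_k(P).$$

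(b) With a sliding window, the algorithm has $\rho^\Delta\le\delta(\Delta)$ and, uniformly over all sequences with drift at most $\Delta$,

$$\limsup_T\frac1T\sum_{t<T}\big(\mathbb E\,\ell(x_t,u_t)-J_k(Q_t)\big)\le o(1)\qquad\text{as }\Delta\downarrow0.$$

The proof is in Appendix E.

## 5. An example solved in closed form

Consider a delay line with $n\ge2$ stages:

$$[x_{t+1}]_i=[x_t]_{i+1}+[w_t]_i\quad(i<n),\qquad [x_{t+1}]_n=u_t+[w_t]_n.$$

Let $h=n+1$, $\mathbb W=[-1,1]^n$, $\mathbb U=[-h,h]$, $\mathbb X=[-2n-1,2n+1]^n$ and $\ell=(u-h)^2$. The risk constraint is $\mathrm{CVaR}_\varepsilon([x_{t+1}]_1)\le h$. Assumption 2 holds with $x_0=0$, $K=0$ and $\mathbb X_f=\{x:|[x]_i|\le(n+1-i)(1+\frac1{2n})\}$. Also, $\mathbb Z_{-1}=\{z:|[z]_i|\le2n+1-i\}$.

Let $P$ have mean zero and support $[-\omega,\omega]^n$, where $0\le\omega<1$, and let $\eta\in[0,1]$. Then

$$\mathbb Z_k=\{z\in\mathbb Z_{-1}:\ [z]_{j+1}\le h-\eta-j\omega-(1-\omega)\min(j,k),\ \ 0\le j<n\}.$$

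Indeed, (5) forces these inequalities by induction on $j$, and the displayed sets satisfy (5) with $u=0$. Since $[z_t]_n=u_t$, the largest permitted constant input is optimal, and

$$J_k(P,\eta)=\big(\eta+(n-1)\omega+(1-\omega)\min(k,n-1)\big)^2 .$$

Hence $J_0<J_1<\dots<J_{n-1}=J_\infty$. For $\omega=0$, the optimal costs are as follows.

| Requirement | Optimal long-run cost |
|---|---|
| $\delta_t=t^{-b}$, with $b>0$ not an integer | $\min(\lfloor b\rfloor,n-1)^2$ |
| $\delta$-safety, as $\delta\downarrow0$ | $1$ |
| $\delta_t=e^{-\sqrt t}$ | $(n-1)^2$ |
| $\delta_t=e^{-rt}$ | $\big(n-1+\min\{1,(1-e^{-r})/\varepsilon\}\big)^2$ |
| Drift, $\delta(\Delta)=\Delta^b$, with $2b>0$ not an integer, as $\Delta\downarrow0$ | $\min(\lfloor2b\rfloor,n-1)^2$ |

A valid full-tube scheme pays at least $(n-1)^2$, whereas an all-time guarantee is available at cost $1$.

## 6. Conclusions

The required reliability determines the robustness that a learning controller must retain. Polynomial reliability calls for a finite budget of surprises, superpolynomial reliability for the full prior set, and exponential reliability for relative entropy tightening as well. An all-time guarantee needs a budget of one, and drift moves the transitions to half-integer exponents. The exact values at the transitions and the optimal speed of convergence to these costs remain open.

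## Appendix A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The plan $v=K\bar x$ is feasible by Assumption 2, since $\hat\eta\le\bar\eta$ and $4\theta\le\sigma$. For any feasible plan, the error $e=x-\bar x$ starts at zero and obeys $e^+=\Phi e+w-\xi_j$, where $j$ is the cell of $w$. By (8),

$$|e|\le \frac{d_1}{N(1-\varphi)}\le\frac{\theta}{c_0}.$$

The actual variables are $(\bar x+e,\ v+Ke,\ \bar z+\Phi e)$. Each constraint imposed at the realized word therefore holds for them with slack $3\theta$. □

**Proof of Proposition 2.** By (12), a violation of row $i$ requires $[H]_i\Phi^jw_{t+l-j}>\hat d_{ij}$ for $k+1$ distinct indices $j$. Given the past at time $t$, these events are independent, with probabilities $R_j$.

The moment $\mathbb ER_j^{k+1}$ is the probability that $k+1$ fresh values all strictly exceed $t$ earlier ones. By exchangeability, it is at most $\binom{t+k+1}{k+1}^{-1}\le(k+1)!/t^{k+1}$. Hölder's inequality gives the same bound for the expected product of any $k+1$ of the $R_j$. Sum over $i$ and over at most $N^{k+1}/(k+1)!$ index sets. □

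## Appendix B. Proof of Theorem 1(a)

Fix $P$, $\eta\le\bar\eta$ and $k\in\{0,1,\dots,\infty\}$. The first lemma shows that staying near $\mathbb Z_k$ costs at least $J_k$.

**Lemma 1.** For every $\gamma>0$, there is $\Lambda<\infty$ such that every admissible controller satisfies

$$\liminf_T\mathcal C_T(\pi,P)\ge J_k(P,\eta)-\gamma-\Lambda\limsup_T\frac1T\sum_{t<T}\mathbb E_P\operatorname{dist}(z_t,\mathbb Z_k).$$

**Proof.** Choose $N$ with $V_N>N(J_k-\gamma)$. Define $G_N^\Lambda$ by (6), with the constraint relaxed to $Ax+Bu\in\mathbb Y$ and the term $\Lambda\operatorname{dist}(Ax+Bu,\mathbb Z_k)$ added to $\ell$. These functions are lower semicontinuous.

For increasing lower semicontinuous functions on a compact set, the minima converge to the minimum of the limit. With monotone convergence and induction on $N$, this gives $G_N^\Lambda\uparrow G_N$ and $\min_{\mathbb X}G_N^\Lambda\uparrow V_N$ as $\Lambda\uparrow\infty$. Fix $\Lambda$ with $\min_{\mathbb X}G_N^\Lambda\ge N(J_k-\gamma)$.

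Each disturbance is independent of the past and the seed. Backward induction therefore yields

$$\mathbb E_P\sum_{s=t}^{t+N-1}\big(\ell(x_s,u_s)+\Lambda\operatorname{dist}(z_s,\mathbb Z_k)\big)\ge\mathbb E_PG_N^\Lambda(x_t)\ge N(J_k-\gamma).$$

Sum over consecutive intervals of length $N$. □

The second lemma shows that leaving $\mathbb Z_k$ exposes any controller to failure. Fix a law $\mu$ with support $\mathbb W$, and put

$$g(z)=\max_i[Hz-h+\eta]_i,\qquad F_t=\{\operatorname{dist}(z_t,\mathbb Z_k)\ge\zeta\}.$$

**Lemma 2.** For every $\zeta>0$, there are $L<\infty$ and $\kappa>0$ such that the following holds for every admissible controller, every $t$ and every $a\in(0,\frac12]$. Suppose the laws of $w_t,\dots,w_{t+L-1}$ each dominate the measure $\frac12P+a\mu$. Then, given any seed and past in $F_t$,

$$\Pr\Big\{\max_{t\le s\le t+L}g(z_s)>\kappa\Big\}\ge\kappa\,a^{\min(k,L)}. \tag{B.1}$$

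**Proof.** We show by induction on $L$, for all $k\ge0$ together, that each compact set $E$ disjoint from $\mathbb Z_k^L$ admits $\kappa>0$ for which (B.1) holds whenever $z_t\in E$. By compactness, it suffices to treat a neighborhood of each $z\notin\mathbb Z_k^L$.

Suppose first that $z\notin\mathbb C$, which covers $L=0$. If $z\notin\mathbb Z_{-1}$, a neighborhood of $z$ is never visited. Otherwise $g(z)>0$, and (B.1) holds near $z$ by taking $s=t$.

Now let $z\in\mathbb C\setminus\mathbb Z_k^L$. By (4), $z+w^\circ\notin\operatorname{pre}(Z')$ in one of two cases:

1. $w^\circ\in\mathbb S$ and $Z'=\mathbb Z_k^{L-1}$;
2. $w^\circ\in\mathbb W$ and $Z'=\mathbb Z_{k-1}^{L-1}$.

Take a closed ball $O$ around the origin such that $z+w^\circ+2O$ misses the closed set $\operatorname{pre}(Z')$. Then $E'=A(z+w^\circ+2O)\oplus B\mathbb U$ is compact and disjoint from $Z'$. If $z_t\in z+O$ and $w_t\in w^\circ+O$, every input gives $z_{t+1}\in E'$.

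In case 2 with $k=0$, this contradicts admissibility, so $z+O$ is never visited. Otherwise, the event $w_t\in w^\circ+O$ has probability at least $\frac12P(w^\circ+O)>0$ in case 1, and at least $a\mu(w^\circ+O)>0$ in case 2. Applying the induction hypothesis to $E'$ at time $t+1$ completes the induction.

Finally, the compact set $\{z\in\mathbb Y:\operatorname{dist}(z,\mathbb Z_k)\ge\zeta\}$ is disjoint from $\mathbb Z_k^L$ for some $L$. □

**Cases (i) and (ii).** Take $\eta=\eta(P)$, and take $k=\infty$ in case (ii). Fix $\zeta>0$ and consider the law

$$P_a=(1-a)P+a\mu$$

with $a=1/t$. For $t\ge2$, we have $\Pr_{P_a}(F_t)\ge(1-a)^t\Pr_P(F_t)\ge\frac14\Pr_P(F_t)$. For large $t$, (3) shows that $g(z_s)>\kappa$ is a failure under $P_a$. Lemma 2 gives

$$\tfrac14\kappa\,t^{-\min(k,L)}\,{\Pr}_P(F_t)\le\sum_{s=t}^{t+L}\delta_s .$$

Hence $\Pr_P(F_t)\to0$. Since $\zeta$ is arbitrary and $\mathbb Y$ is bounded, $\mathbb E_P\operatorname{dist}(z_t,\mathbb Z_k)\to0$. Apply Lemma 1 and let $\gamma\downarrow0$.

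**Case (iii).** Fix $\vartheta>0$, and take $k=\infty$, $\eta=\eta^r(P)-\vartheta$ and $\nu=\frac12(P+\mu)$. There are laws $Q^i$ and a constant $c>0$ with

$$D(P\|Q^i)<r,\qquad Q^i\ge c\nu,\qquad[\eta(Q^i)]_i\ge[\eta]_i. \tag{B.2}$$

To construct them, start from a near-maximizer $Q$ in the definition of $[\eta^r(P)]_i$, and take $(1-b')((1-b)Q+bP)+b'\mu$. Its relative entropy is at most $(1-b)r-\log(1-b')$. Choose $b$ small, then $b'$ much smaller, and use (3).

Choose $r'$ with $\max_iD(P\|Q^i)<r'<r$. Let $B_t$ be the event that $\sum_{s<t}\log\frac{dP}{dQ^i}(w_s)\le r't$ for every $i$. The law of large numbers gives $\Pr_P(B_t)\to1$.

Draw the first $t$ disturbances from $P$ and the next $L$ from $\nu$, and apply Lemma 2 with $a=\frac12$. With probability at least $\kappa2^{-L}\Pr_P(F_t\cap B_t)$, the event $B_t$ occurs and $[Hz_s]_i>[h-\eta]_i$ for some $i$ and $s\in[t,t+L]$. By (B.2), this is a failure under $Q^i$. On $B_t$, the law just described has density at most $e^{r't}c^{-L}$ with respect to $\Pr_{Q^i}$. Consequently,

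$$\kappa2^{-L}\,{\Pr}_P(F_t\cap B_t)\le n_c\,c^{-L}e^{r't}\sum_{s=t}^{t+L}\delta_s\longrightarrow0 .$$

Thus $z_t$ approaches, in probability, the set $\mathbb Z_\infty$ for the tightening $\eta^r(P)-\vartheta$.

As $\vartheta\downarrow0$, these compact sets decrease. Their intersection is invariant and satisfies $Hz\le h-\eta^r(P)$, so it is the set $\mathbb Z_\infty$ for $\eta^r(P)$. By compactness, the convergence holds in Hausdorff distance. Hence $z_t$ also approaches this set in probability, and Lemma 1 completes the proof. □

## Appendix C. Proof of Theorem 1(b)

Let $p$ list the cell probabilities of $P$, and call a letter $j$ *null* if $p_j=0$.

**Lemma 3** (*Comparison plan*). Let $x_t\in\mathbb X_f$, $\eta\le\bar\eta$ and $0\le k\le\infty$. There is a plan that satisfies, with slack $6\theta$, the hard and terminal constraints of (11), and also $H\bar z(\alpha)\le h-\eta$ for words with at most $k$ null letters. Its cost obeys

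$$\sum_{|\alpha|<N}p(\alpha)\,\ell(\bar x(\alpha),v(\alpha))\le NJ_k(P,\eta)+C.$$

**Proof.** *Step 1: a reference tree.* Let $x^*(\emptyset)$ minimize $G_N$. Recursively set $z^*=Ax^*+Bu^*$ and $x^*(\alpha j)=z^*(\alpha)+w^*(\alpha j)$. Here $w^*(\alpha j)$ lies in cell $j$, and also in $\mathbb S$ if $j$ is not null.

If $\alpha$ has length $l$ and no null letter, let $u^*(\alpha)$ attain $G_{N-l}(x^*(\alpha))$. For non-null $j$, choose $w^*(\alpha j)$ so that $G_{N-l-1}(z^*(\alpha)+w^*(\alpha j))$ does not exceed the conditional $P$-mean of $G_{N-l-1}(z^*(\alpha)+w)$ on cell $j$. Summing over the tree gives

$$\sum_{|\alpha|<N}p(\alpha)\,\ell(x^*(\alpha),u^*(\alpha))\le V_N\le NJ_k(P,\eta). \tag{C.1}$$

At a word with $q\ge1$ null letters, use (5) and the invariance of $\mathbb Z_{-1}$ to choose $u^*\in\mathbb U$ with $z^*\in\mathbb Z_{\max(k-q,-1)}$. The reference then satisfies the hard limits everywhere, and $Hz^*\le h-\eta$ when $q\le k$.

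*Step 2: blending.* Let $(x^\circ,u^\circ,z^\circ)$ be the predictions of the fallback plan from $x_t$. Put

$$\beta_l=\max\{1/N,\ \lambda^l,\ \lambda^{N-l}\}.$$

Then $\beta_0=\beta_N=1$, $\lambda\le\beta_l/\beta_{l+1}\le1/\lambda$ and $\sum_{l<N}\beta_l\le C$. At words of length $l$, define

$$f=\bar x-\beta_lx^\circ-(1-\beta_l)x^*,\qquad v=\beta_lu^\circ+(1-\beta_l)u^*+Kf.$$

It follows that $\bar z=\beta_lz^\circ+(1-\beta_l)z^*+\Phi f$, that $f(\emptyset)=0$, and that

$$f(\alpha j)=\Phi f(\alpha)+(1-\beta_l)\big(\xi_j-w^*(\alpha j)\big)+(\beta_l-\beta_{l+1})\big(x^\circ(\alpha j)-x^*(\alpha j)\big).$$

Dividing by $\beta_{l+1}\ge1/N$ and using (8),

$$\frac{|f(\alpha j)|}{\beta_{l+1}}\le\frac\varphi\lambda\,\frac{|f(\alpha)|}{\beta_l}+2d_1 .$$

Therefore $|f(\alpha)|\le\beta_l\sigma/(4c_0)$.

*Step 3: slack and cost.* Every constraint satisfied by the reference holds for the blend with slack at least $\beta_l\sigma-\beta_l\sigma/4\ge6\theta$. So does the terminal constraint, because $\beta_N=1$. Finally, $(\bar x,v)$ is within $C\beta_l$ of $(x^*,u^*)$, and $\ell$ is Lipschitz on $\mathbb X\times\mathbb U$. The cost bound follows from (C.1). □

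**Lemma 4** (*Sampling*). Let $\bar p$ be the average cell probability vector of the $m$ independent data points. Then

$$\mathbb E\|\hat p-\bar p\|_1\le\sqrt{M/m},\qquad\Pr\{\|\hat p-\bar p\|_1>y\}\le2^Me^{-my^2/2}. \tag{C.2}$$

Suppose also that the cell probability vector of each disturbance in the block is within $2/m$ of $\bar p$ in total variation. Then, for finite $k$,

$$\Pr\{\text{more than }k\text{ surprises in the block}\}\le\big(N(M+2)/m\big)^{k+1}. \tag{C.3}$$

**Proof.** The first bound follows from $\operatorname{Var}\hat p_j\le\bar p_j/m$ and the Cauchy–Schwarz inequality. The second is Hoeffding's inequality with a union bound over sets of cells.

For (C.3), let $R=\sum_j\bar p_j\mathbf 1\{\hat p_j=0\}$ and $q=k+1$. Cell $j$ is unseen with probability at most $e^{-m\bar p_j}$, and $y^qe^{-y}\le q!$ for $y\ge0$. Each term of $R$ thus has $L^q$ norm at most $(q!)^{1/q}/m$. Minkowski's inequality gives

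$$\mathbb E(R+2/m)^q\le q!\,\big((M+2)/m\big)^q.$$

Given the data, surprises are independent and each has probability at most $R+2/m$. Sum over the $\binom Nq\le N^q/q!$ choices of times. □

**Lemma 5** (*Cost of a block*). If the data and the disturbances in the block are i.i.d. with law $P$, then for any $\eta\le\bar\eta$ the expected cost per step of the block is at most

$$J_k(P,\eta)+C\Big(\frac1N+N\sqrt{M/m}+\Pr\{\hat\eta\not\le\eta+2\theta\}\Big).$$

**Proof.** Null cells are almost surely unseen. When $\hat\eta\le\eta+2\theta$, the plan of Lemma 3 is therefore feasible for (11).

For any feasible plan, replacing $\hat p$ by $p$ changes the objective by at most $CN^2\|\hat p-p\|_1$. Under the weights $p$, the optimizer thus costs at most $NJ_k+C+CN^2\|\hat p-p\|_1$. The error $e$ of Appendix A adds at most $C$ over the block. On the remaining event, use the boundedness of $\ell$. Take expectations and apply (C.2). □

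**Completion of the proof.** Use $m=t$, with budget $k$ in case (i) and budget $\infty$ otherwise. We claim that for every $N$ there is $t_N$, independent of $P$, such that a block of length $N$ starting at $t\ge t_N$ has two properties under every law $P$:

- It contains a failure with probability at most $\min_{t\le s<t+N}\delta_s$.
- Its expected cost per step is at most $J^*(P)+C/N$.

*Cases (i) and (ii).* By (3), (9) and (C.2), $\|\hat\eta-\eta(P)\|_\infty\le2\theta$ except with probability $2^Me^{-t/(CN^2)}$. Proposition 1 bounds the failure probability by this quantity, plus (C.3) in case (i). The hypotheses on $\delta_t$ give the first property, and Lemma 5 gives the second.

*Case (iii).* The function $\psi$ in (10) is jointly continuous for $r>0$. Upper semicontinuity follows from compactness of the simplex and lower semicontinuity of $D$. For lower semicontinuity, approximate a maximizer, as in (B.2), by a strictly positive vector $q$ with $D(p\|q)<r$. This $q$ stays feasible near $(p,r)$.

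By uniform continuity on the product of the simplex and $[r,r+1]$, there are $r_N>r$ and $y_N>0$ such that

$$\psi(p',r_N)\le\psi(p,r)+\theta\qquad\text{whenever }\|p'-p\|_1\le y_N.$$

Any vector $q$ lifts to a law $Q$ with cell probabilities $q$ and the same conditional laws as $P$ on non-null cells. Then $D(P\|Q)=D(p\|q)$, so (9) gives $\psi(p,r)\le\eta^r(P)+\theta$. Lemma 5 with $\eta=\eta^r(P)$, together with (C.2), proves the second property.

For the first property, the method of types (Cover & Thomas, 2006, Theorem 11.2.1) states that

$${\Pr}_P\{D(\hat p\|p)>r_N\}\le(t+1)^Me^{-r_Nt}.$$

Outside this event, $\hat\eta\ge\eta(p)\ge\eta(P)-\theta$, and Proposition 1 excludes a failure. Since $r_N>r$, the claim follows.

Now take $t_N$ increasing, with $t_N\ge N^2$. Use the fallback before $t_1$; it never fails. Give the block starting at $t$ the length $\max\{N:t_N\le t\}$. The controller is admissible by Proposition 1 and has $\rho_t\le\delta_t$. Its block lengths tend to infinity and are at most $\sqrt t$, so $\limsup_T\mathcal C_T\le J^*(P)$. Part (a) gives the limit. □

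## Appendix D. Proof of Theorem 2

For the first statement, apply Theorem 1 with $k=1$ and $\delta_t=\frac\delta3(t+1)^{-3/2}$. These numbers sum to less than $\delta$.

For the converse, take $k=1$ and $\eta=\eta(P)$. Obtain $\Lambda\ge1$ from Lemma 1 with tolerance $\gamma/3$. Set $\zeta=\gamma/(3\Lambda)$, and obtain $L$ and $\kappa$ from Lemma 2. None of these depends on $\delta$ or on the controller.

Let $\tau$ be the first time at which $g(z_t)>\kappa$, and let $a=1/T$. For large $T$, (3) shows that $\tau<\infty$ implies a failure under both $P$ and $P_a$. It therefore has probability at most $\delta$ under each. For $t<T$, Lemma 2 gives

$${\Pr}_{P_a}\{t\le\tau\le t+L\}\ge\kappa a(1-a)^t\,{\Pr}_P(F_t\cap\{\tau\ge t\})\ge\frac\kappa{4T}\big({\Pr}_P(F_t)-\delta\big).$$

The left sides sum to at most $(L+1)\delta$. Hence

$$\frac1T\sum_{t<T}\mathbb E_P\operatorname{dist}(z_t,\mathbb Z_1)\le\zeta+\delta\Big(1+\frac{4(L+1)}\kappa\Big)\operatorname{diam}\mathbb Y .$$

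For small $\delta$, the right side is at most $2\zeta$, and Lemma 1 gives the result. □

## Appendix E. Proof of Theorem 3

**(a)** Take $\eta=\eta(P)$ and fix $\zeta>0$. For $\Delta\le\frac14$, put $m=\lfloor\Delta^{-1/2}\rfloor$ and $a=m\Delta$, so that $\frac12\sqrt\Delta\le a\le1/m\le\frac12$. For $t\ge m$, consider

$$Q_s=P_{a_s},\qquad a_s=\Delta\min\{m,(s-t+m)^+\}.$$

This sequence has drift at most $\Delta$ and equals $P_a$ from time $t$ on. Also, $\prod_{s<t}(1-a_s)\ge(1-1/m)^m\ge\frac14$, so it gives $F_t$ probability at least $\frac14\Pr_P(F_t)$. For small $\Delta$, Lemma 2 and (3) yield

$$\tfrac14\kappa a^k\,{\Pr}_P(F_t)\le(L+1)\,\delta(\Delta).$$

Thus $\sup_{t\ge m}\Pr_P(F_t)\to0$ as $\Delta\downarrow0$. The constant in Lemma 1 does not depend on the controller. Apply that lemma, and let $\Delta$, $\zeta$ and $\gamma$ tend to zero in this order.

**(b)** Fix $N$, put $m=\lfloor(N\Delta)^{-1/2}\rfloor$, and let $\Delta$ be small enough that $m\ge N$. Use the fallback for $m$ steps, then blocks of length $N$ with window $m$, budget $k$ and $\hat\eta=\eta(\hat p)$. Any two laws in a block and its window differ by at most $2m\Delta\le2/m$ in total variation.

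*Reliability.* For small $\Delta$, (3) and (9) give $\|\eta(\bar p)-\eta(Q_s)\|_\infty\le2\theta$ at every time $s$ in the block. By (C.2), $\hat\eta\ge\eta(Q_s)-3\theta$ at all those times, except with probability $2^Me^{-m/(CN^2)}$. Proposition 1 and (C.3) give

$$\rho^\Delta\le2^Me^{-m/(CN^2)}+\big(N(M+2)/m\big)^{k+1}.$$

For fixed $N$, this is $O(\Delta^{(k+1)/2})$. It is therefore at most $\delta(\Delta)$ for small $\Delta$.

*Cost.* Fix $s$ in the block, and replace the laws in the block and its window by $Q_s$. This changes the joint law by at most $2m\cdot2m\Delta\le4/N$ in total variation. Apply Lemma 5 with $P=Q_s$ and $\eta=\eta(Q_s)$. For small $\Delta$, uniformly in the sequence, the expected cost per step of the block is at most $J_k(Q_s)+C/N$. Average this bound over $s$ and then over blocks.

Both conclusions hold for $\Delta\le\Delta_N$, where we may take $\Delta_N\downarrow0$. Use $N=\max\{N':\Delta\le\Delta_{N'}\}$, and use the fallback alone if $\Delta>\Delta_1$. Since $N\to\infty$ as $\Delta\downarrow0$, the proof is complete. □
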